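\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{enumerate}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmicx,algpseudocode}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Learning the Optimal Input and State Estimator for Analytic Periodic Linear Systems with Stationary Mixing Inputs: An Exact Criterion and a Single-Sensor Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a filter with no model of the unknown inputs can estimate the states and inputs as accurately, in long-run mean square, as the best nonlinear filter that knows the input law and uses the same sensors. The system is linear, continuous-time and detectable, with analytic periodic matrices and white noise. The inputs are independent of the noise, stationary, bounded together with finitely many derivatives, and strongly mixing at a prescribed but arbitrarily slow rate. We prove that such a filter exists if and only if no nonzero constant input is invisible at the output and there is no \emph{blind space}: a finite-dimensional space of pulses that contains an invisible one for every starting time. Output derivatives, decoupling rank conditions and stable zeros are not needed. Nor is it necessary to have as many sensors as unknown inputs. If no constant or pulse is invisible, one explicitly modulated combination of the outputs already meets the criterion. In contrast, the criterion always fails when there are fewer sensors than unknown inputs and the matrices are trigonometric polynomials. Under the criterion and the usual stabilizability and detectability conditions, a separated controller also attains the optimal long-run quadratic cost without knowing the input law.
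\end{abstract}

\section{Introduction}

The Kalman-Bucy filter \cite{KB} is optimal when the disturbances follow a known linear Gaussian model. Wind, sensor faults and structural loads seldom come with a model, and they often outnumber the sensors. It is therefore natural to ask how much accuracy is lost by not having a model, and for which systems nothing is lost. We answer the second question for periodic systems driven by stationary mixing inputs.

\emph{Literature review.}
The classical approach requires the estimate to be unbiased for every input \cite{Kitanidis,YZF16}. It needs at least as many outputs as unknown inputs and a rank condition, and its stability depends on the invariant zeros \cite{Hautus,Abooshahab}. Yong, Zhu and Frazzoli \cite{YZF} developed this approach for time-varying continuous-time systems, together with a separation principle for stability. In addition to a rank condition, their filters require either a measurement of an output derivative or differentiable noise.

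Another approach, going back to Robbins \cite{Robbins}, is to learn the Bayes estimator from the noisy data. Universal filters of this kind are known for finite-alphabet signals observed through invertible channels \cite{Weissman,Moon}. For linear systems, recent work treats worst-case regret against a noncausal linear estimator \cite{Sabag}, online learning of the Kalman filter \cite{Ye}, and output prediction that competes with Luenberger predictors \cite{Pai}. Universal regulators are known for sinusoidal disturbances of known frequencies \cite{LY}.

With fewer sensors than inputs, the channel is not invertible, and recovering the input law becomes a problem of tomography. The closest ideas are the polynomial form of the Cram\'er-Wold theorem \cite{CFR} and the use of moment tensors in ensemble observability \cite{Zeng}. That stationarity or another symmetry can compensate for missing measurements is also the basis of compressive covariance sensing \cite{Romero} and of unsupervised learning in inverse problems \cite{Tachella}. To our knowledge, no condition was known that decides whether the optimal causal filter can be learned through a periodic system that is not invertible.

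\emph{Contributions.}
All results are for the systems and inputs of Assumptions \ref{as:sys} and \ref{as:in}. First, we give a necessary and sufficient condition for a single filter to be optimal under every admissible input law (Theorem \ref{thm:main}). The problem involves moments of all orders, but the condition is deterministic and concerns only finite-dimensional spaces of pulses.

Second, we show that the number of sensors is not an obstruction. If no constant and no pulse is invisible, the outputs can be merged into one scalar signal by an explicit analytic modulation, and the optimal filter for that signal can be learned (Theorem \ref{thm:one}). With fewer sensors than unknown inputs, this is impossible if the system matrices contain only finitely many harmonics (Theorem \ref{thm:trig}).

Finally, we prove a separation principle for the optimal long-run quadratic cost (Theorem \ref{thm:sep}).

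Our results complement those of \cite{YZF}, which allow aperiodic systems and nonstationary inputs. Optimality here is asymptotic and relative to the sensors in use. We do not claim a convergence rate or computational efficiency.

\emph{Notation.}
Periodic means $2\pi$-periodic. We write $|\cdot|$ for the Euclidean norm and $\Phi_A$ for the transition matrix of $A(t)$. A \emph{pulse} is a continuous signal with compact support. For a process $\zeta$, let
\[
\langle\zeta\rangle^2:=\limsup_{T\to\infty}\frac1T\int_0^T\E|\zeta(t)|^2\dd t,
\]
so that $\langle\cdot\rangle$ satisfies the triangle inequality.

\section{Problem Statement}

Consider the system
\begin{equation}\label{eq:sys}
\begin{aligned}
\dd x&=(Ax+Bu+Gd)\,\dd t+W\dd w,\\
\dd y&=(Cx+Du+Hd)\,\dd t+R^{1/2}\dd v,
\end{aligned}
\end{equation}
with state $x\in\R^n$, known input $u$, unknown input $d\in\R^p$ and integrated measurement $y\in\R^l$. The processes $w$ and $v$ are independent standard Wiener processes. We do not assume $l\ge p$.

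\begin{assump}\label{as:sys}
All matrices are known, continuous and periodic, $R\succ0$, and $A,G,C,H$ are real analytic. The pair $(A,C)$ is detectable.
\end{assump}

Detectability means that every solution of $\dot x=Ax$ with $Cx\equiv0$ decays. Equivalently, $F:=A-LC$ is exponentially stable for some continuous periodic $L$ \cite{BCD}. We fix such an $L$, and by approximation we take it to be analytic.

The smoothness required of $d$ depends on the system. Let $C_0=C$ and $C_{j+1}=\dot C_j+C_jA$, and let $\mathcal O$ be the ring of analytic periodic functions. A nonzero $f\in\mathcal O$ has finitely many zeros per period, so $\mathcal O/(f)$ is finite-dimensional and $\mathcal O$ is Noetherian. Hence we can fix $\rho\ge1$ such that the rows of $C_\rho$ are $\mathcal O$-linear combinations of the rows of $C_0,\dots,C_{\rho-1}$. For a signal $a$, boldface denotes the stack
\[
\mathbf a:=(a,\dot a,\dots,a^{(\rho)}).
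\]
Let $\mathcal S_\kappa$ be the set of $a:\R\to\R^p$ for which $\mathbf a$ is bounded by $\kappa$ and $\kappa$-Lipschitz, and let $\mathcal S=\bigcup_\kappa\mathcal S_\kappa$.

For a stationary law $P$ of $d$, the strong mixing coefficient $\alpha_P(t)$ is the supremum of $|P(U\cap V)-P(U)P(V)|$ over events $U$ determined by $d$ on $(-\infty,0]$ and $V$ determined by $d$ on $[t,\infty)$. Fix any function $\psi(t)\downarrow0$ with $\psi(t)\ge1/(1+t)$, for example $1/\log(2+t)$. Let $\mathcal P_\kappa$ be the set of stationary laws on $\mathcal S_\kappa$ with $\alpha_P\le\kappa\psi$.

\begin{assump}\label{as:in}
The input has an unknown law $P\in\mathcal P:=\bigcup_\kappa\mathcal P_\kappa$. The initial state satisfies $\E|x_0|^2<\infty$, and $(x_0,d)$ is independent of $(w,v)$ on $[0,\infty)$.
\end{assump}

The bound $\kappa$ is not known to the filter. The input need not be Gaussian or Markov, and its components may be dependent.

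\emph{Objective.}
A filter is any causal measurable map from $(y,u)$ to $(\hat x,\hat d)$. Its error under $P$ is
\[
\mathcal J(P):=\sup_{x_0}\,\langle(x-\hat x,\;d-\hat d)\rangle^2,
\]
where $x_0$ ranges over the initial states of Assumption \ref{as:in}. Let $\mathcal J^\star(P)$ be the infimum of $\mathcal J(P)$ over all filters, including those designed with knowledge of $P$. A filter is \emph{universal} if $\mathcal J(P)=\mathcal J^\star(P)$ for every $P\in\mathcal P$. We wish to know exactly when a universal filter exists.

\section{Preliminary Material}

\subsection{Residual and Steady State}

Define the residual $r$ by $\bar x(0)=0$, $r(t)=0$ for $t\le0$, and
\begin{equation}\label{eq:obs}
\begin{aligned}
\dd\bar x&=(A\bar x+Bu)\,\dd t+L\,\dd r,\\
\dd r&=\dd y-(C\bar x+Du)\,\dd t.
\end{aligned}
\end{equation}
With $e:=x-\bar x$ and $G_L:=G-LH$, we have
\begin{equation}\label{eq:res}
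\begin{aligned}
\dd e&=(Fe+G_Ld)\,\dd t+W\dd w-LR^{1/2}\dd v,\\
\dd r&=(Ce+Hd)\,\dd t+R^{1/2}\dd v.
\end{aligned}
\end{equation}
These equations do not contain $u$. We allow any $u$ that is a causal function of $r$ with locally integrable second moment. This covers open-loop signals and well-posed output feedback (cf.\ \cite{GL}). Then $(y,u)$ and $r$ determine each other causally, and the task is to estimate $(e,d)$ from $r$.

Extend $w$ and $v$ to negative times, and let $(e^\infty,r^\infty)$ be the steady-state solution of \eqref{eq:res}, started at $-\infty$. Only increments of $r^\infty$ are used. For a bounded continuous $a$, put
\begin{equation}\label{eq:T}
\xi_a(t):=\int_{-\infty}^t\Phi_F(t,\tau)G_La\,\dd\tau,\quad
\mathcal Ta:=C\xi_a+Ha.
\end{equation}
The increments of $r^\infty$ are integrals of $\mathcal Td$ plus Gaussian variables that are independent of $d$ and whose law does not depend on $P$.

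Besides $\zeta=(e,d)$, we will need to estimate signals
\begin{equation}\label{eq:fut}
\zeta(t)=\int_t^\infty N(t,\tau)d(\tau)\,\dd\tau,
\end{equation}
where $N$ is continuous, decays exponentially in $\tau-t$, and satisfies $N(t+2\pi,\tau+2\pi)=N(t,\tau)$. We call either kind of $\zeta$ a \emph{target}, and write $\zeta^\infty$ for its steady-state version. The \emph{steady-state Bayes filter} is
\[
\pi_P(t):=\E_P\big[\zeta^\infty(t)\mid r^\infty(t)-r^\infty(t-\tau),\ \tau\ge0\big].
\]

A \emph{window filter} has the form
\[
f(t,r)=\varphi\big(t,\,r(t)-r(t-\tau_1),\dots,r(t)-r(t-\tau_k)\big),
\]
with positive rational $\tau_i$ and with $\varphi$ bounded, Lipschitz and periodic in $t$. For each list $(\tau_i)$, choose countably many $\varphi$ that approximate uniformly every continuous function that is periodic in $t$ and compactly supported in the other arguments. Enumerate the resulting filters as $f_1,f_2,\dots$, and set
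\[
\mathcal R_P(f):=\frac1{2\pi}\int_0^{2\pi}\E_P|\zeta^\infty(t)-f(t,r^\infty)|^2\dd t.
\]
By martingale convergence and the density of continuous functions in $L^2$,
\begin{equation}\label{eq:dense}
\inf_i\mathcal R_P(f_i)=\mathcal R_P(\pi_P).
\end{equation}
Moreover, $e-e^\infty=\Phi_F(t,0)(x_0-e^\infty(0))$. Hence the \emph{transients} $\zeta-\zeta^\infty$ and $f_i(t,r)-f_i(t,r^\infty)$ decay exponentially in mean square. For fixed $i$ and $\kappa$, the decay is uniform over $P\in\mathcal P_\kappa$ and $\E|x_0|^2\le\kappa$.

\begin{prop}\label{prop:value}
For $\zeta=(e,d)$, we have $\mathcal J^\star(P)=\mathcal R_P(\pi_P)$.
\end{prop}
\begin{proof}
The filter $f_i$ has error $\mathcal R_P(f_i)$ for every $x_0$, so \eqref{eq:dense} gives the upper bound. The choice $x_0=e^\infty(0)$ is admissible and gives $(e,\dd r)=(e^\infty,\dd r^\infty)$. For this choice, no filter has smaller error than $\pi_P$ at any time.
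\end{proof}

\subsection{Invisible Inputs and Blind Spaces}

\begin{defn}[Invisible input]
A bounded continuous signal $a$ is \emph{invisible} if $\dot x=Ax+Ga$ has a bounded solution on $\R$ with $Cx+Ha\equiv0$.
\end{defn}

\begin{defn}[Blind space]
A \emph{blind space} is a finite-dimensional linear space $\mathcal E\subset\mathcal S$ of pulses such that, for every $s\in\R$, there is a nonzero $a\in\mathcal E$ for which $a(\cdot-s)$ is invisible.
\end{defn}

A system may have many invisible pulses and still have no blind space. The definition asks that finitely many shapes suffice to hide a pulse at every starting time.

\begin{lem}[Input-output equation]\label{lem:io}
\begin{enumerate}[(i)]
\item A signal $a$ is invisible if and only if $\mathcal Ta=0$. The corresponding state is then $\xi_a$.
\item There are analytic periodic matrices $\Pi_j$ and $\Gamma$ such that, for $a\in\mathcal S$ and $z=\mathcal Ta$,
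\begin{equation}\label{eq:io}
z^{(\rho)}-\sum_{j<\rho}\Pi_jz^{(j)}=\Gamma\mathbf a.
\end{equation}
\item If $a\in\mathcal S$ and $\mathbf a(t)\to0$ as $|t|\to\infty$, then $a$ is invisible if and only if $\Gamma\mathbf a\equiv0$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) When $Cx+Ha=0$, the equations $\dot x=Ax+Ga$ and $\dot x=Fx+G_La$ coincide. The latter has the unique bounded solution $\xi_a$.

(ii) Define $C_j^F$ like $C_j$, with $F$ in place of $A$. By induction, the rows of $C_j^F-C_j$ are $\mathcal O$-combinations of the rows of $C_0,\dots,C_{j-1}$. Hence $C^F_\rho=\sum_{j<\rho}\Pi_jC_j^F$ for some $\Pi_j$ over $\mathcal O$. Now $z^{(j)}$ equals $C^F_j\xi_a$ plus an $\mathcal O$-combination of $a,\dots,a^{(j)}$, so $\xi_a$ cancels in \eqref{eq:io}.

(iii) Necessity follows from (i) and (ii). Conversely, if $\Gamma\mathbf a=0$, then $(z,\dots,z^{(\rho-1)})$ solves a homogeneous periodic linear equation and tends to zero at both $\pm\infty$. For an invertible matrix $\Psi$, the Jordan form shows that
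\begin{equation}\label{eq:floq}
\Psi^m\lambda\to0\ \text{as}\ m\to\pm\infty\quad\Longrightarrow\quad\lambda=0.
\end{equation}
Applying this to the monodromy matrix gives $z=0$.
\end{proof}

\section{Universal Estimation of State and Input}

We state the results here and prove the theorems in the Appendix. Assumptions \ref{as:sys} and \ref{as:in} are in force throughout.

\subsection{The Filter and an Exact Criterion}

Let $m_j(P):=\E_Pf_j(0,r^\infty)$. Algorithm \ref{alg} fits these statistics by the minimum distance method \cite{Wolfowitz} and then uses the best window filter for the fitted law. The integers $j_\kappa$, the finite sets $\mathcal L_\kappa\subset\mathcal P_\kappa$ and the times $T_\kappa$ are chosen in Appendix \ref{app:learn}. They do not depend on $P$ or $x_0$.

\begin{algorithm}[!t]\small
\caption{Universal estimator of a target $\zeta$}\label{alg}
\begin{algorithmic}[1]
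\State Generate $\bar x$ and $r$ by \eqref{eq:obs}; set $\hat\zeta=0$ on $[0,T_1)$;
\For{$\kappa=1,2,\dots$}
\State $\hat m_j=$ mean of $f_j(t,r)$ over $t=2\pi,4\pi,\dots,T_\kappa$;
\State $\hat P=\arg\min_{P\in\mathcal L_\kappa}\max_{j\le j_\kappa}|m_j(P)-\hat m_j|$;
\State $i_\kappa=\arg\min_{i\le\kappa}\mathcal R_{\hat P}(f_i)$;
\State $\hat\zeta(t)=f_{i_\kappa}(t,r)$ for $T_\kappa\le t<T_{\kappa+1}$;
\EndFor
\Statex For $\zeta=(e,d)$, the estimates are $\hat x=\bar x+\hat e$ and $\hat d$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Exact criterion]\label{thm:main}
The following are equivalent.
\begin{enumerate}[(a)]
\item A universal filter exists.
\item Distinct laws in $\mathcal P$ induce distinct laws of $r^\infty$.
\item No nonzero constant is invisible, and there is no blind space.
\end{enumerate}
If they hold, then for every target, every $P\in\mathcal P$ and every $x_0$, Algorithm \ref{alg} satisfies
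\begin{equation}\label{eq:merge}
\langle\hat\zeta-\pi_P\rangle=0.
\end{equation}
In particular, it is universal for $\zeta=(e,d)$.
\end{thm}

Condition (c) involves neither the noise intensities nor the mixing rate. For time-invariant systems it is a single rank test, which allows unstable zeros and any relative degree.

\begin{cor}
If $A,G,C,H$ are constant, a universal filter exists if and only if $\left[\begin{smallmatrix}A&G\\C&H\end{smallmatrix}\right]$ has rank $n+p$.
\end{cor}
\begin{proof}
Take $L$ constant. By detectability, the rank condition says that no nonzero constant is invisible. The frequency response of $\mathcal T$ is then injective near frequency zero. The Fourier transform of an invisible pulse vanishes there and is entire, so the pulse is zero.
\end{proof}

\subsection{Fewer Sensors than Unknown Inputs}

A time-invariant system thus needs $l\ge p$. A periodic system does not.

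\begin{thm}[One sensor suffices]\label{thm:one}
Suppose that no nonzero constant and no nonzero pulse is invisible for $(A,G,C,H)$. Let $c^0(t)\in\R^{1\times l}$ be analytic and periodic, and choose $\beta>0$ such that $A,G,C,H,c^0$ extend holomorphically to the strip $|\mathrm{Im}\,t|<2\beta$. For any real $\epsilon\ne0$, put
\begin{equation}\label{eq:mod}
\begin{aligned}
\phi(t)&=\exp\Big(\frac1{\cosh\beta-\cos t}\Big),\\
c&=c^0+\epsilon\,[\,\phi\ \ \phi^2\ \cdots\ \phi^l\,].
\end{aligned}
\end{equation}
Then the single-output system $(A,G,cC,cH)$ is detectable and satisfies (c). Hence it has a universal filter, with $\rho$ and $\mathcal J^\star$ taken for that system.
\end{thm}

The hypothesis holds for $C=I$ and $H=0$ whenever $G(t)$ has full column rank for some $t$. For such a plant, every analytic periodic scalar sensor $c^0(t)x$ has an arbitrarily small perturbation that admits a universal filter, whatever the number of unknown inputs.

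The proof uses the essential singularities of $\phi$ in the complex plane. The next result shows that ordinary harmonic modulation cannot replace \eqref{eq:mod}.

\begin{thm}[Finitely many harmonics do not suffice]\label{thm:trig}
If $l<p$ and the entries of $A,G,C,H$ are trigonometric polynomials, then there is a blind space. Hence no universal filter exists.
\end{thm}

\begin{rem}
Theorem \ref{thm:one} depends on having a continuum of starting times. A periodic discrete-time system has only finitely many, so the shifts of a single invisible pulse would already span the analogue of a blind space.
\end{rem}

\section{Separation Principle \& Disturbance Rejection}

Let $Q(t)\succeq0$ be continuous and periodic, let $(A,B)$ be stabilizable, and let $(A,Q^{1/2})$ be detectable. Then
\[
-\dot S=A^\top S+SA-SBB^\top S+Q
\]
has a periodic solution $S\succeq0$ for which $A-BK$ is exponentially stable, where $K:=B^\top S$ \cite{BCD}. The cost of a controller under $P$ is
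\[
\mathcal C(P):=\sup_{x_0}\,\limsup_{T\to\infty}\frac1T\,\E\int_0^T\big(x^\top Qx+|u|^2\big)\dd t.
\]
The feedforward signal
\[
g(t):=\int_t^\infty\Phi_{A-BK}(\tau,t)^\top S(\tau)G(\tau)d(\tau)\,\dd\tau
\]
is a target of the form \eqref{eq:fut}.

\begin{thm}[Separation principle]\label{thm:sep}
Suppose that (c) holds, and let $\hat x$ and $\hat g$ be produced by Algorithm \ref{alg} for the targets $(e,d)$ and $g$. Then, for every $P\in\mathcal P$, the controller
\begin{equation}\label{eq:u}
u=-K\hat x-B^\top\hat g
\end{equation}
minimizes $\mathcal C(P)$ among all causal controllers, including those designed with knowledge of $P$.
\end{thm}
\begin{proof}
The loop is well posed because $u$ is a Lipschitz function of $\bar x$ and the past of $r$ on each $[T_\kappa,T_{\kappa+1})$.

We have $\dot g=-(A-BK)^\top g-SGd$. Apply It\^o's formula to $V:=x^\top Sx+2g^\top x$, with $(x_0,d)$ included in the initial $\sigma$-field. For any controller, this gives
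\begin{multline}\label{eq:square}
\E\int_0^T\big(x^\top Qx+|u|^2\big)\dd t=\E V(0)-\E V(T)\\
+\int_0^T\big(\E|u+Kx+B^\top g|^2+b_P\big)\dd t,
\end{multline}
where $b_P:=\E[2g^\top Gd-|B^\top g|^2]+\mathrm{tr}(W^\top SW)$ is periodic and does not depend on $u$ or $x_0$. Let $\theta:=Ke^\infty+B^\top g$, and let $\bar\theta$ be its conditional mean given the past of $r^\infty$. Let $\mathcal C^\star$ be the mean over one period of $\E|\theta-\bar\theta|^2+b_P$.

Consider a controller of finite cost and take $x_0=e^\infty(0)$. Since $u+K\bar x$ is a causal function of $r$,
\[
\E|u+Kx+B^\top g|^2=\E|u+K\bar x+\theta|^2\ge\E|\theta-\bar\theta|^2.
\]
By detectability of $(A,Q^{1/2})$, $x$ is the state of a stable system driven by $Q^{1/2}x$, $u$, $d$ and $w$. Hence $\langle x\rangle<\infty$, and $\E V(T)$ is bounded along some sequence $T\to\infty$. By \eqref{eq:square}, $\mathcal C(P)\ge\mathcal C^\star$.

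For \eqref{eq:u} and any $x_0$, \eqref{eq:merge} gives $u=-K\bar x-\bar\theta+\Delta$ with $\langle\Delta\rangle=0$. Substitute this in \eqref{eq:obs}. Stability of $A-BK$ and the Cauchy-Schwarz inequality give
\[
\E|\bar x(T)|^2\le\mathrm{const}\cdot\Big(1+\int_0^T\E|\Delta|^2\dd t\Big)=o(T),
\]
so $\E V(T)=o(T)$. Also $u+Kx+B^\top g$ equals $\theta-\bar\theta+\Delta$ up to a transient. By \eqref{eq:square}, the cost is $\mathcal C^\star$.
\end{proof}

\section{Illustrative Examples}

\subsection{Two Inputs in One Channel}

Consider the system without state
\[
\dd y=(d_1+\gamma(t)d_2)\,\dd t+\dd v.
\]
First let $\gamma(t)=0.8+0.2\sin t$, the sensor gain in the helicopter example of \cite{YZF}. For $\tau\notin\pi\mathbb Z$, the functions $1$, $\gamma(t)$, $\gamma(t+\tau)$ and $\gamma(t)\gamma(t+\tau)$ are linearly independent. The output law therefore determines the mean and the whole covariance function of $d$, and with them the best linear filter.

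Nevertheless, the optimal filter cannot be learned. Let $\chi$ be a nonzero smooth scalar pulse. The pulse $\chi(t)(-\gamma(t+s),1)$ is invisible when delayed by $s$, and it lies in
\[
\chi(t)\cdot\mathrm{span}\{(-0.8,1),\ (\sin t,0),\ (\cos t,0)\},
\]
which is thus a blind space.

Infinitely many harmonics are not enough either. For $\gamma=1/(2-\cos t)$, the pulses $\chi(t)(-1,\,2-\cos(t+s))$ span a blind space. In contrast, $\gamma=\exp(1/(2-\cos t))$ admits a universal filter. This is Theorem \ref{thm:one} with $H=I_2$, $c^0=0$ and $\cosh\beta=2$, since dividing the output matrix by $\epsilon\phi$ does not affect (c).

\subsection{Helicopter near Hover}

The helicopter model in \cite[Sec.~VI-B]{YZF} has two unknown inputs, a wind and a sensor bias. It measures position, pitch rate, and a biased, modulated velocity. Suppose that the control and all three noise-free outputs vanish. Then the velocity and hence the bias vanish, the pitch-rate equation forces the wind to vanish, and the velocity equation forces the pitch angle to vanish.

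Theorem \ref{thm:one} therefore applies. For inputs satisfying Assumption \ref{as:in}, the single combination \eqref{eq:mod} of the three channels admits a universal filter. By Theorem \ref{thm:trig}, no detectable scalar combination with trigonometric polynomial weights does.

\section{Conclusion}

For detectable analytic periodic systems with smooth, bounded, stationary and mixing inputs, ignorance of the input law has a lasting cost in estimation exactly when there is a nonzero invisible constant or a blind space. In the absence of both, the optimal filter and the optimal quadratic controller can be learned from the output, even with a single sensor. Convergence rates, rough inputs and aperiodic time variation remain open.

\appendix

We prove Theorem \ref{thm:main} in the order (c)$\Rightarrow$(b)$\Rightarrow$(a)$\Rightarrow$(c), and then prove Theorems \ref{thm:one} and \ref{thm:trig}.

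\subsection{Proof of Theorem \ref{thm:main}: (c) Implies (b)}

Assume that no nonzero constant is invisible and that two laws $P\ne P'$ in $\mathcal P$ induce the same law of $r^\infty$. We construct a blind space.

\subsubsection{Moments}
Gaussian characteristic functions do not vanish, so $\mathcal Td$ has the same law under $P$ and $P'$. The difference of the two input means is therefore invisible, and the means agree. By \eqref{eq:io} and stationarity, for every $s$ the process $t\mapsto\Gamma(t+s)\mathbf d(t)$ also has the same law under $P$ and $P'$.

Let $\mu:=P-P'$. The laws of bounded processes are determined by their moments, so there is a least $k$ for which the continuous tensor
\[
M(t_1,\dots,t_k):=\int\mathbf d(t_1)\otimes\dots\otimes\mathbf d(t_k)\,\dd\mu
\]
is not identically zero. Since the means agree, $k\ge2$.

For $\tau\in\mathbb Q^{k-1}$, let $\mathcal E_\tau\subset\mathcal S$ be the space of signals
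\[
a(t)=\int d(t)\,h\big(\mathbf d(\tau_1),\dots,\mathbf d(\tau_{k-1})\big)\,\dd\mu,
\]
where $h$ ranges over the multilinear forms. This space is finite-dimensional. By mixing and equality of the means, $\mathbf a(t)$ tends to $\E_P[\mathbf d(0)]\int h\,\dd\mu$ as $|t|\to\infty$. This limit is zero by minimality of $k$.

\subsubsection{An invisible signal for each starting time}
Fix $s$. Let $M^j$ be the tensor obtained from $M$ by applying $\Gamma(t_i+s)$ to the $i$th factor for all $i\le j$. Then $M^0\not\equiv0$ and $M^k\equiv0$. Choose $j$ with $M^{j-1}\not\equiv0$ and $M^j\equiv0$.

By continuity, we can fix rational times and components in all factors other than the $j$th so that $M^{j-1}$ remains a nonzero function of $t_j$. This function is $\mathbf a(t_j)$ for some $\tau$ and some nonzero $a\in\mathcal E_\tau$. The identity $M^j\equiv0$ gives $\Gamma(t+s)\mathbf a(t)=0$ for all $t$. By Lemma \ref{lem:io}(iii), $b:=a(\cdot-s)$ is invisible. Note that $s$ enters the form $h$, but not the definition of the space $\mathcal E_\tau$.

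\subsubsection{Cutting the signal to a pulse}
Let $N_0:=2(n+p(\rho+1))$. The signals $b(\cdot-2\pi m)$, $0\le m\le N_0$, are invisible. They are also linearly independent. Otherwise each sequence $(b(t+2\pi i))_{i\in\mathbb Z}$ would satisfy a nontrivial linear recurrence and decay in both directions, so it would vanish by \eqref{eq:floq}. Hence they are linearly independent on $[s-q,s+q]$ for some integer $q$.

Some nontrivial combination $b'$ of these $N_0+1$ signals satisfies the $N_0$ linear conditions
\[
\xi_{b'}(s\pm q)=0,\qquad\mathbf b'(s\pm q)=0.
\]
Set $b'$ and $\xi_{b'}$ to zero outside $[s-q,s+q]$. The result is a nonzero invisible pulse in $\mathcal S$. It is the delay by $s$ of an element of
\begin{multline*}
\mathcal E_{\tau,q}:=\mathcal S\cap\mathrm{span}\big\{1_{[-q,q]}\,a(\cdot-2\pi m):\\
a\in\mathcal E_\tau,\ 0\le m\le N_0\big\}.
\end{multline*}

\subsubsection{One space for all starting times}
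Let $I_{\tau,q}$ be the set of $s$ for which $\Gamma(\cdot+s)\mathbf a\equiv0$ for some nonzero $a\in\mathcal E_{\tau,q}$. This set is periodic. It is closed because the unit sphere of $\mathcal E_{\tau,q}$ is compact. We have shown that the countably many sets $I_{\tau,q}$ cover $\R$, so one of them contains an interval by Baire's theorem. Finitely many translates $I_{\tau,q}-s_i$ of that set cover $\R$. The sum of the corresponding spaces $\{a(\cdot-s_i):a\in\mathcal E_{\tau,q}\}$ is a blind space. \qed

\subsection{Proof of Theorem \ref{thm:main}: (b) Implies (a)}\label{app:learn}

By Proposition \ref{prop:value}, it suffices to prove \eqref{eq:merge}.

\subsubsection{Compactness}
The set $\mathcal S_\kappa$ is compact for locally uniform convergence. The coefficient $\alpha_P(t)$ is a supremum of absolute covariances of continuous $[0,1]$-valued functions, so it is lower semicontinuous in $P$. Thus $\mathcal P_\kappa$ is weakly compact. The integrals in \eqref{eq:T} and \eqref{eq:fut} are continuous on $\mathcal S_\kappa$, so $m_j(P)$ and $\mathcal R_P(f_i)$ are continuous on $\mathcal P_\kappa$.

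The values $m_j(P)$ determine the law of $r^\infty$ on $(-\infty,0]$, and hence on $\R$ by periodicity. By (b), they determine $P$. Compactness now gives $j_\kappa$ and $\delta_\kappa>0$ such that, for $P,P'\in\mathcal P_\kappa$,
\begin{multline}\label{eq:modulus}
\max_{j\le j_\kappa}|m_j(P)-m_j(P')|\le3\delta_\kappa\\
\Longrightarrow\quad\max_{i\le\kappa}|\mathcal R_P(f_i)-\mathcal R_{P'}(f_i)|\le1/\kappa.
\end{multline}
Let $\mathcal L_\kappa$ be a finite $\delta_\kappa$-net of $\mathcal P_\kappa$ for the distance on the left of \eqref{eq:modulus}.

\subsubsection{Uniform averaging}
Let $Y_m$ be either $f_j(2\pi m,r^\infty)$ or the integral of $|f_i-f_j|^2(t,r^\infty)$ over the $m$th period. This sequence is bounded and stationary. It is ergodic because $d$ is mixing and independent of the noise. The functions
\[
a_N(P):=\E_P\Big|\sum_{m=1}^N(Y_m-\E_PY_1)\Big|
\]
are continuous on $\mathcal P_\kappa$ and subadditive in $N$. By the ergodic theorem, $2^{-k}a_{2^k}\downarrow0$, and by Dini's theorem the convergence is uniform. Since $a_N\le N2^{-k}a_{2^k}+2^ka_1$, it follows that $a_N/N\to0$ uniformly on $\mathcal P_\kappa$. The transients are summable, so the averages computed from $r$ have the same uniform limits when $\E|x_0|^2\le\kappa$.

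\subsubsection{Choice of the times}
Put $\varepsilon_P(i):=\mathcal R_P(f_i)-\mathcal R_P(\pi_P)$. By orthogonality, this is the period mean of $\E|f_i(t,r^\infty)-\pi_P|^2$. The period mean $\sigma_P(i,j)$ of $\E|f_i-f_j|^2(t,r^\infty)$ is therefore at most $2\varepsilon_P(i)+2\varepsilon_P(j)$.

Let $P\in\mathcal P_\kappa$. If $\max_{j\le j_\kappa}|\hat m_j-m_j(P)|\le\delta_\kappa$, then \eqref{eq:modulus} applies to $P$ and $\hat P$, and
\[
\varepsilon_P(i_\kappa)\le\min_{i\le\kappa}\varepsilon_P(i)+2/\kappa.
\]
In any case $\varepsilon_P(i_\kappa)$ is bounded by a constant depending only on $\kappa$. By uniform averaging, we can choose increasing multiples $T_\kappa$ of $2\pi$ such that, for $P\in\mathcal P_\kappa$, $\E|x_0|^2\le\kappa$ and all $T\ge T_\kappa$,
\begin{gather}
\E\,\varepsilon_P(i_\kappa)\le\min_{i\le\kappa}\varepsilon_P(i)+3/\kappa,\label{eq:sel}\\
\E\max_{i,j\le\kappa}\Big|\int_0^T|f_i-f_j|^2(t,r)\,\dd t-T\sigma_P(i,j)\Big|\le\frac T{2^\kappa}.\label{eq:avg}
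\end{gather}

\subsubsection{Convergence}
Fix $P$, $x_0$ and $j$. For all large $\kappa$ with $T_\kappa\le T$, apply \eqref{eq:avg} at $T_\kappa$ and at $T':=\min(T,T_{\kappa+1})$. This gives
\begin{multline*}
\E\int_{T_\kappa}^{T'}|\hat\zeta-f_j(t,r)|^2\dd t\\
\le2(T'-T_\kappa)\big(\E\,\varepsilon_P(i_\kappa)+\varepsilon_P(j)\big)+2^{1-\kappa}T.
\end{multline*}
By \eqref{eq:dense} and \eqref{eq:sel}, $\E\,\varepsilon_P(i_\kappa)\to0$. Sum over $\kappa\ge\kappa_0$, divide by $T$, and let first $T$ and then $\kappa_0$ tend to infinity. We obtain $\langle\hat\zeta-f_j\rangle^2\le2\varepsilon_P(j)$. Since $\langle f_j-\pi_P\rangle^2=\varepsilon_P(j)$ and $\inf_j\varepsilon_P(j)=0$, \eqref{eq:merge} follows. \qed

\subsection{Proof of Theorem \ref{thm:main}: (a) Implies (c)}

Suppose that (c) fails, and let $\zeta=(e,d)$. We find $P_+,P_-\in\mathcal P$ that induce the same law of $r^\infty$ and whose Bayes filters satisfy $\langle\pi_+-\pi_-\rangle>0$ under this common law. This suffices. Indeed, with $x_0=e^\infty(0)$, every filter satisfies
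\[
\E_\pm|\zeta-\hat\zeta|^2=\E_\pm|\zeta-\pi_\pm|^2+\E|\pi_\pm-\hat\zeta|^2.
\]
By Proposition \ref{prop:value}, a universal filter would have $\langle\pi_\pm-\hat\zeta\rangle=0$ for both signs, which is impossible.

If a constant $d_0\ne0$ is invisible, take $d\equiv\pm d_0$. From now on, assume that no nonzero constant is invisible and that there is a blind space.

\subsubsection{A minimal blind space}
Choose a blind space $\mathcal E$ of least dimension $N$, and parametrize it linearly as $a[\lambda]$, $\lambda\in\R^N$. After a shift, its elements are supported in $(0,\ell)$, where $\ell$ is a multiple of $2\pi$. Let
\[
\mathcal N_s:=\{\lambda:\ a[\lambda](\cdot-s)\text{ is invisible}\}\ne\{0\}.
\]
If $\dim\mathcal N_s\ge2$ for all $s$, every hyperplane of $\mathcal E$ would be blind. Hence the periodic set $U:=\{s:\dim\mathcal N_s=1\}$ is nonempty. It is open because, by Lemma \ref{lem:io}(iii), $\mathcal N_s$ is the kernel of a Gram matrix that is continuous in $s$. Let $\lambda_s$ denote a unit vector in $\mathcal N_s$.

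\subsubsection{A marker pulse}
We have $\Gamma\not\equiv0$. Otherwise all smooth pulses would be invisible, and so would the constants, by dominated convergence in \eqref{eq:T}. Write $\Gamma\mathbf a=\sum_j\Gamma_ja^{(j)}$. Let $j^*$ be the largest index with $\Gamma_{j^*}\not\equiv0$, and choose $\nu\in\R^p$ with $\Gamma_{j^*}\nu\not\equiv0$.

Let $a_0\in\mathcal S$ be supported in $[0,\ell)$ and equal to $t^{\rho+1}\nu$ for small $t\ge0$. As $t\downarrow0$, the leading term of $\Gamma(t+s)\mathbf a_0(t)$ is a positive multiple of $\Gamma_{j^*}(s)\nu\,t^{\rho+1-j^*}$. Thus, for all $s$ outside a discrete set, $\Gamma(t+s)\mathbf a_0(t)\ne0$ for small $t>0$.

\subsubsection{The two laws}
For an orthogonal matrix $X=[X_1\cdots X_N]$, define the burst
\[
b_X:=a_0+\sum_{i=1}^Na[X_i](\cdot-i\ell),
\]
which is supported in $[0,\Lambda)$ with $\Lambda:=(N+1)\ell$. Let $(s_m)$ be a stationary renewal process whose gaps equal $2\Lambda$ plus a unit exponential variable. Let $P_\pm$ be the law of
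\[
d=\sum_mb_{X^m}(\cdot-s_m),
\]
where the $X^m$ are independent of each other and of $(s_m)$, and are uniformly distributed on the orthogonal matrices of determinant $\pm1$.

The input is a function of a stationary Markov process. Its state is the pair (age, $X^m$) during the first $2\Lambda$ time units of a cycle, and is ``idle'' afterwards. From any state, the process is idle $2\Lambda$ time units later with probability at least $e^{-2\Lambda}$. By Doeblin's condition it mixes exponentially, so $P_\pm\in\mathcal P$.

Condition on $(s_m)$ and replace each $X^m$ by
\[
(I-2\lambda_{s_m}\lambda_{s_m}^\top)X^m.
\]
This reflection exchanges the two laws. It changes each column by a multiple of $\lambda_{s_m}$. Since $\ell$ is a multiple of the period, it changes $d$ by a sum of invisible pulses with disjoint supports and leaves $\mathcal Td$ unchanged. Hence $r^\infty$ has the same law under $P_+$ and $P_-$.

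\subsubsection{The Bayes filters differ}
Suppose that $\pi_+(t)=\pi_-(t)$ almost surely for some $t$. Then $\E_\pm[d(t)e^{\mathrm iZ}]$ agree for every finite linear combination $Z$ of increments of $r^\infty$ before $t$. Divide by the characteristic function of the Gaussian part of $Z$. By uniqueness of Fourier transforms,
\begin{equation}\label{eq:same}
\E_+[d(t)^\top\Upsilon]=\E_-[d(t)^\top\Upsilon]
\end{equation}
for every bounded measurable function $\Upsilon$ of the past of $\mathcal Td$. By \eqref{eq:io}, this includes functions of $\omega:=\Gamma\mathbf d$ on $(-\infty,t)$.

Because of the marker, the $s_m$ are almost surely exactly the times $s$ such that $\omega$ vanishes on $[s-\Lambda,s]$ but on no interval $(s,s+\delta)$. Thus the past of $\omega$ determines the last starting time $s<t$. Let $X$ be the matrix of that burst. If $t>s+N\ell$, the past of $\omega$ also determines $X_1,\dots,X_{N-1}$ modulo $\mathcal N_s$. We may therefore take
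\[
\Upsilon:=1_U(s)\det[X_1\cdots X_{N-1}\ \lambda_s]\;a[\lambda_s](t-s-N\ell),
\]
which does not depend on the sign of $\lambda_s$.

Whenever $\Upsilon\ne0$, we have $d(t)=a[X_N](t-s-N\ell)$. By orthogonality, the determinant in $\Upsilon$ equals $(\det X)X_N^\top\lambda_s$. Also $\E_\pm[X_NX_N^\top]=I/N$. Hence
\[
\E_\pm[d(t)^\top\Upsilon]=\pm\frac1N\,\E\big[1_U(s)\,|a[\lambda_s](t-s-N\ell)|^2\big].
\]
The age $t-s$ has a positive density on $(0,\infty)$, and $U$ is open, periodic and nonempty. So the last expectation has a positive integral over a period in $t$. Thus \eqref{eq:same} fails for a set of $t$ of positive measure, and $\langle\pi_+-\pi_-\rangle>0$. \qed

\subsection{Proof of Theorem \ref{thm:one}}

\begin{lem}\label{lem:ess}
Let $t_1,\dots,t_N\in\R$ be distinct modulo $2\pi$, and let $\Delta_\alpha$, $\alpha\in\{1,\dots,l\}^N$, be holomorphic on $|\mathrm{Im}\,s|<2\beta$. If
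\[
\sum_\alpha\Delta_\alpha(s)\prod_{j=1}^Nc_{\alpha_j}(t_j+s)=0\quad\text{for all }s\in\R,
\]
then every $\Delta_\alpha$ is zero.
\end{lem}
\begin{proof}
The identity extends to the strip with the points $\pm\mathrm i\beta-t_j+2\pi\mathbb Z$ removed. Write it as $\sum_iY_i(s)c_i(t_N+s)=0$, that is,
\[
\sum_{i=1}^lY_i(s)c_i^0(t_N+s)+\epsilon\sum_{i=1}^lY_i(s)\phi(t_N+s)^i=0.
\]
The $Y_i$ are holomorphic near $s^*:=\mathrm i\beta-t_N$, since the $t_j$ are distinct modulo $2\pi$. Suppose that some $Y_i\not\equiv0$. Then $\phi(t_N+s)$ is a root of a nonzero polynomial whose coefficients are holomorphic near $s^*$, so it is bounded by a power of $|s-s^*|^{-1}$. This contradicts its essential singularity at $s^*$. Thus all $Y_i$ vanish, and induction on $N$ completes the proof.
\end{proof}

For a constant input $d_0$, possibly zero, every solution $x$ extends holomorphically to the strip. By Lemma \ref{lem:ess} with $N=1$, $c(Cx+Hd_0)\equiv0$ implies $Cx+Hd_0\equiv0$. The single-output system is therefore detectable and has no nonzero invisible constant.

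Suppose that it has a blind space, with basis $a_1,\dots,a_N$. The zero-state output of the original system at time $t+s$, for the input $a_i(\cdot-s)$, is
\begin{multline*}
\eta_i(t,s):=H(t+s)a_i(t)\\
+C(t+s)\int_{-\infty}^t\Phi_A(t+s,\tau+s)G(\tau+s)a_i(\tau)\,\dd\tau.
\end{multline*}
It is continuous in $t$ and holomorphic in $s$ on the strip. The functions $\eta_i(\cdot,0)$ are linearly independent. Indeed, a pulse with zero output from zero state has the bounded state \eqref{eq:T}, so it is invisible and hence zero.

We can thus choose times $t_j$ and components $\alpha_j$ such that
\[
\Delta_\alpha(s):=\det\big[(\eta_i(t_j,s))_{\alpha_j}\big]_{i,j}
\]
is nonzero at $s=0$. By continuity, the $t_j$ can be taken distinct modulo $2\pi$. On the other hand, blindness gives
\[
\det\big[c(t_j+s)\eta_i(t_j,s)\big]_{i,j}=0\quad\text{for all }s\in\R.
\]
Expanding this determinant by multilinearity yields the identity of Lemma \ref{lem:ess}. So all $\Delta_\alpha$ vanish, a contradiction. \qed

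\subsection{Proof of Theorem \ref{thm:trig}}

Let the entries of $A,G,C,H$ have degree at most $q$. Let $\mathcal D_{k,m}$ be the space of scalar differential operators of order at most $k$ whose coefficients are trigonometric polynomials of degree at most $m$. Its dimension is $(k+1)(2m+1)$. Composition of operators defines the linear map
\[
(Z_x,Z_d)\mapsto\big((\tfrac{\dd}{\dd t}-A)Z_x-GZ_d,\ \ CZ_x+HZ_d\big)
\]
from $\mathcal D_{m,m}^{\,n+p}$ to $\mathcal D_{m+1,m+q}^{\,n+l}$. Since $l<p$, the first space has the larger dimension for large $m$, so the map has a nonzero kernel element $(Z_x,Z_d)$. We have $Z_d\ne0$, since otherwise the highest-order term of $(\frac{\dd}{\dd t}-A)Z_x=0$ would force $Z_x=0$.

For every smooth scalar pulse $\chi$, the input $Z_d\chi$ is invisible, with state $Z_x\chi$. Write $Z_d=\sum_jZ_j(t)(\frac{\dd}{\dd t})^j$ and put
\[
a_{s,\chi}(t):=\sum_{j\le m}Z_j(t+s)\chi^{(j)}(t).
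\]
Then $a_{s,\chi}(\cdot-s)=Z_d[\chi(\cdot-s)]$ is invisible. For fixed $\chi$, all $a_{s,\chi}$ lie in one finite-dimensional space of smooth pulses, because each $Z_j(\cdot+s)$ is a trigonometric polynomial of degree at most $m$.

For each $s$, some $\chi$ gives $a_{s,\chi}\ne0$, and the same $\chi$ works in a neighborhood of $s$. By compactness, finitely many $\chi$ serve all $s\in[0,2\pi]$. The sum of the corresponding spaces is a blind space, and Theorem \ref{thm:main} applies. \qed

\end{document}
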